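# Multiuser Scheduling With Channel Switching Costs: A Perturbed-Leader Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station assigns $s$ of $K$ channels to its radios in each of $T$ time slots. It observes only the assigned channels and loses throughput whenever a radio retunes. Alipour-Fanid, Dabaghchian, Arora, and Zeng stated the regret bound $3.62\,s(K\ln K)^{1/3}T^{2/3}$ for this problem, and a bound of order $T^{1/2}$ when retuning is free. We derive both guarantees, over their full ranges and with smaller constants, from one inequality about an exponential tail. The switching-cost proof needs no importance weights, second-moment estimate, projection, rounding, or batching. Our schedulers differ from the original ones, and some change is necessary: we show that the original schedulers violate the stated bounds with three channels and two radios.**

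***Index Terms*—Cognitive radio, semi-bandit feedback, switching costs, follow the perturbed leader.**

## I. Introduction

Licensed spectrum is often idle, and a cognitive radio network lets secondary users transmit in the gaps. In a centralized network, a cognitive base station (CBS) chooses the channel of every cognitive radio (CR). The primary users need not follow any statistical model, so the CBS must keep testing channels. These tests are costly, because a radio cannot transmit while it retunes.

Alipour-Fanid *et al.* [1] treat this task as a non-stochastic semi-bandit problem with $K>s\ge1$. Without switching costs, their Theorem 1 states the expected regret bound

$$R(T)\le 2.7\sum_{i=1}^{s}\sqrt{(K-i+1)\,T\ln(K-i+1)},\qquad T\ge K\ln K. \tag{1}$$

With switching costs, their Theorem 3 states

$$R(T)\le 3.62\,s\,(K\ln K)^{1/3}T^{2/3},\qquad T\ge 8K\ln K. \tag{2}$$

The usual route to a bound like (2) first builds a learner with $T^{1/2}$ regret and then slows it down by batching. Both stages can be skipped. We give each channel a randomly initialized score and keep the radios on the $s$ highest scores. Occasionally we probe a uniformly random channel and raise its score according to the observed throughput. Radios move only because of probes, so switching costs are trivial to count. The regret bound comes from tracking the sum of the $s$ highest scores.

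This paper contributes the following.

- We prove (2) with $2s+3/2$ in place of $3.62s$, for all $T\ge (K\ln K)/8$.
- From the same lemma, we prove (1) with $2$ in place of $2.7$, for all $T\ge1$.
- In [1], the bounds are asserted for two particular sequential-sampling algorithms. We show that both algorithms can incur regret $\Omega(T^{0.9})$, so the theorems are false as statements about those algorithms. What we prove is that the stated guarantees are achieved, in the same model, by other schedulers.

Section II reviews earlier proofs, and Section III fixes the model. Section IV gives the schedulers and their guarantees, and Section V compares them with earlier work. Sections VI and VII close the paper. The Appendix contains all proofs, none of which invokes an earlier regret bound.

## II. Related Work and Background

### A. Existing Routes to the Bounds

*1) Semi-Bandit Feedback:* Kale *et al.* [2] and Uchiya *et al.* [3] obtain regret $O(\sqrt{sKT\ln(K/s)})$ by projecting or capping channel weights and rounding them to a set of channels. Audibert *et al.* [4] analyze this approach as mirror descent and also remove the logarithm.

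A second approach keeps exponential weights on all feasible sets [5]. Alatur *et al.* [6] give a particularly short version, which updates one played channel at a time. It needs a separate procedure to sample sets and compute inclusion probabilities.

A third approach, due to Neu and Bartók [7], combines perturbed leaders with geometric resampling and gives regret $O(s\sqrt{KT\ln(eK/s)})$. See [8] for recent developments.

*2) Switching Costs:* The mini-batching reduction of Arora *et al.* [9] turns any of these learners into one with regret of order $T^{2/3}$ under switching costs. Its combinations with [4] or [6] are the simplest earlier routes we know to a bound of the form (2). Dong and Tan [10] treat the combinatorial problem by batching log-barrier mirror descent. The exponent $2/3$ cannot be lowered [11]. For $s=1$, Gan [12] recently determined the minimax rate, which is smaller than $T^{2/3}$ by a power of $\log T$.

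### B. Origins of the Techniques

Perturbed leaders go back to Hannan [13]. Exponential perturbations, and the reuse of one perturbation to limit switching, come from Kalai and Vempala [14]. Mukhopadhyay and Sinha [15] apply perturbed leaders to fixed-size sets with switching costs under full information.

The expected perturbed maximum is a standard potential. Our Lemma 1(b) is an integrated, top-$s$ form of the hazard-rate argument of Abernethy *et al.* [16]. Geometric resampling and the bound on the initial potential appear in [7]. Separate exploration slots are used in [17], [18], and learning only from randomly selected slots is the idea of label-efficient prediction [19]. The factor $1+\eta x$ is the usual linear multiplicative-weights update.

Our contribution is the short argument that these ideas yield together. We claim no new regret rate.

## III. System Model and Problem Formulation

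### A. System Model

We use the model of [1].

- *Channels:* Channel $j\in[K]=\{1,\dots,K\}$ offers throughput $x_j(t)\in[0,1]$ in slot $t$. These numbers are arbitrary, fixed in advance, and unknown to the CBS.
- *Scheduling:* In slot $t$, the CBS assigns distinct channels $S_1(t),\dots,S_s(t)$ to the CRs, where $1\le s<K$. It observes the throughput of each channel in this *slate* $S(t)$, and of no other channel.
- *Switching:* A CR pays $c(t)\in[0,1]$ if $S_i(t)\ne S_i(t-1)$. As in [1, Algorithm 2], the CBS chooses the initial slate $S(0)$.

### B. Problem Formulation

Let $S^*$ be a set of $s$ channels with the largest total throughput, and let $G_{\max}=\sum_{t=1}^T\sum_{j\in S^*}x_j(t)$. The expected regret is

$$R(T)=G_{\max}-\mathbb E\sum_{t=1}^T\sum_{i=1}^s\Big(x_{S_i(t)}(t)-c(t)\mathbb 1_{\{S_i(t)\neq S_i(t-1)\}}\Big),$$

where the expectation is over the scheduler's random choices.

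## IV. Online Multiuser Scheduling by Perturbed Leaders

Both schedulers keep a score vector $y\in\mathbb R^K$. Let $Z=(Z_1,\dots,Z_K)$ consist of independent exponential variables of mean one. The *leaders* $L(y)$ are the $s$ channels with the largest perturbed scores $y_j+Z_j$. Ties have probability zero. Averaging over $Z$, define

$$p_j(y)=\mathbb P\big(j\in L(y)\big)>0,\qquad \Phi(y)=\mathbb E\Big[\sum_{j\in L(y)}(y_j+Z_j)\Big]-s .$$

Write $\mathbf e_j$ for the $j$th coordinate vector.

*Lemma 1:* For all $y\in\mathbb R^K$, $j\in[K]$, and $a\in\mathbb R$:

(a) $\Phi(y)\ge\sum_{k\in S^*}y_k$, and $\Phi(0)\le s\ln(K/s)$.

(b) $\Phi(y+a\mathbf e_j)-\Phi(y)\le(e^a-1)\,p_j(y)$.

*Proof:* Given in the Appendix. ∎

### A. Scheduling Without Switching Costs

When switching is free, the CBS draws a new perturbation in every slot. It estimates $1/p_j(y)$ by a waiting time, as in [7].

> **Algorithm A** (parameter $\eta>0$)
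>
> Start with $y=0$. In each slot $t$:
>
> 1. Draw a fresh $Z$ and play $S(t)=L(y)$.
> 2. For each $j\in S(t)$, simulate fresh copies of $Z$ until $j$ is again a leader. Let $N_j\ge1$ be the number of copies used.
> 3. For each $j\in S(t)$, subtract $\eta N_j(1-x_j(t))$ from $y_j$.

*Theorem 1:* Let $K>s\ge1$, $T\ge1$, and $c\equiv0$. With $\eta=\sqrt{s\ln(K/s)/(KT)}$, Algorithm A satisfies

$$R(T)\le2\sqrt{sKT\ln(K/s)}\le 2\sum_{i=1}^{s}\sqrt{(K-i+1)\,T\ln(K-i+1)} .$$

*Proof:* Given in the Appendix. ∎

This establishes (1). Step 2 uses $\sum_jp_j\cdot(1/p_j)=K$ copies on average, so a slot takes $O(K^2)$ expected operations. For small $s$, this exceeds the $O(sK)$ of [1].

### B. Scheduling With Switching Costs

Now the perturbation is drawn only once, and the CBS learns only from uniform probes.

> **Algorithm B** (parameters $\eta>0$ and $0<\delta\le1$)
>
> Start with $y=0$ and draw $Z$ once. Give each CR a different leader as its *home*. These homes form $S(0)$. In each slot $t$:
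>
> 1. With probability $\delta$, choose a uniformly random channel $J$ to *probe*, independently of everything else.
> 2. Every CR uses its home, with one exception. If the probed channel is not a leader, the CR on the lowest-ranked leader uses $J$ instead.
> 3. After a probe, add $\ln(1+\eta x_J(t))$ to $y_J$. If $J$ thereby becomes a leader, it becomes the home of the visiting CR.

A rising channel can displace only the lowest-ranked leader, so the homes are always exactly $L(y)$.

*Theorem 2:* For all $K>s\ge1$, $T\ge1$, and $c(t)\in[0,1]$, Algorithm B satisfies

$$R(T)\le\frac{sK\ln(K/s)}{\delta\eta}+\frac{\eta sT}{2}+3\delta T. \tag{3}$$

*Proof:* Given in the Appendix. ∎

*Corollary 1:* Let $T\ge(K\ln K)/8$ and $\epsilon=(K\ln K/T)^{1/3}$. With $\delta=\epsilon/2$ and $\eta=2\epsilon$,

$$R(T)\le\Big(2s+\frac32\Big)(K\ln K)^{1/3}T^{2/3}\le3.5\,s\,(K\ln K)^{1/3}T^{2/3}.$$

*Proof:* Given in the Appendix. ∎

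We add three comments. First, the corollary establishes (2), including the single-radio bound of [1, Corollary 1]. Second, Algorithm B never computes $p_j$ or $\Phi$, and it needs $O(s)$ operations per slot after initialization. Third, when $18T\ge s^2K\ln(K/s)$, the parameters can be chosen to make the three terms of (3) equal. This gives the sharper bound $3.44\,s^{2/3}(K\ln(K/s))^{1/3}T^{2/3}$.

## V. Comparison With Earlier Schedulers

### A. Steps Required by the Proofs

Table I lists what a self-contained treatment of switching costs must supply on each route.

TABLE I. INGREDIENTS OF THE SWITCHING-COST BOUND

| Route | Forming a slate | Handling partial feedback | Limiting switches |
|---|---|---|---|
| Channel weights [2]–[4] | Projection and rounding | Importance weights and their second moments | Batching [9] |
| Weights on sets [5], [6] | Recursions for sampling and inclusion probabilities | Importance weights and their second moments | Batching [9] |
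| Perturbed leader [7] | Top $s$ scores | Resampled importance weights and their mixed moments | Batching [9] |
| Theorem 2 | Top $s$ scores | The constant factor $\delta/K$ | At most two per probe |

Each earlier route also needs a full-information regret inequality. Here that role is played by Lemma 1, whose main step is a one-dimensional integral.

### B. Regret of Sequential Sampling

The algorithms of [1] fill the slate one position at a time, with a separate learning rate for each position. Their analysis telescopes a sum of weights over the channels left free by earlier positions [1, (25)]. That set changes from slot to slot, so the telescoping is not justified. The next result shows that no other argument can close the gap.

*Proposition 1:* Let $K=3$ and $s=2$. Run [1, Algorithm 1] with the parameters of [1, Theorem 1], or [1, Algorithm 2] with those of [1, Theorem 3]. There is a constant $b>0$ such that, for every large $T$, some throughput sequence with values in $\{0,1\}$ gives $R(T)\ge bT^{0.9}$, even when $c\equiv0$.

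*Proof:* Given in the Appendix. ∎

The example moves the cumulative throughputs around a loop on which the scheduler loses a fixed amount. Cyclic adversaries of this kind appear in a different setting in [20]. Proposition 1 only explains the change of scheduler, and Section IV does not depend on it.

## VI. Discussion on Future Work

- Both schedulers use the horizon $T$, as do those of [1]. An equally short analysis with time-varying parameters would be useful.
- The lower bound of [10] scales as $s^{1/3}$, while (3) gives $s^{2/3}$. We do not address this gap.

## VII. Conclusion

One inequality for the sum of the $s$ largest perturbed scores yields both scheduling guarantees stated in [1], with smaller constants. Under switching costs, it suffices to keep the radios on the leading channels and occasionally probe a random channel.

## Appendix

### Proof of Lemma 1

(a) The leaders' total is at least $\sum_{k\in S^*}(y_k+Z_k)$, whose mean is $s+\sum_{k\in S^*}y_k$. For the second claim, put $r=\ln(K/s)$. Any $s$ of the $Z_k$ sum to at most $sr+\sum_{k=1}^K\max\{Z_k-r,0\}$, whose mean is $sr+Ke^{-r}=sr+s$.

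(b) Let $\theta$ be the $s$th largest perturbed score among the channels other than $j$. The leaders' total is $\max\{y_j+Z_j,\theta\}$ plus the $s-1$ largest of those other scores. Therefore

$$\Phi(y+a\mathbf e_j)-\Phi(y)=\int_0^a\mathbb P(y_j+u+Z_j>\theta)\,du=\int_0^a\mathbb E\min\{1,e^{u+y_j-\theta}\}\,du .$$

At $u=0$ the integrand equals $p_j(y)$. It is at most $e^up_j(y)$ for $u\ge0$, and at least $e^up_j(y)$ for $u\le0$. For either sign of $a$, the integral is thus at most $(e^a-1)p_j(y)$. ∎

### Proof of Theorem 1

Write $\ell_j(t)=1-x_j(t)$. Condition on the scores $y$ at the start of slot $t$, and put $p_j=p_j(y)$. Let $z_j\ge0$ be the amount subtracted from $y_j$ in this slot. Channel $j$ is played with probability $p_j$, and $N_j$ is then geometric with mean $1/p_j$ and second moment at most $2/p_j^2$. Hence

$$\mathbb Ez_j=\eta\ell_j(t),\qquad \mathbb Ez_j^2\le2\eta^2/p_j .$$

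Apply Lemma 1(b) to one coordinate at a time. Lowering other scores can only increase the probability that $j$ leads, and $e^{-z_j}-1\le0$. So

$$\Phi(y-z)-\Phi(y)\le\sum_jp_j(e^{-z_j}-1)\le\sum_jp_j\big(-z_j+z_j^2/2\big).$$

The right side has mean at most $-\eta\sum_jp_j\ell_j(t)+\eta^2K$. Summing over $t$ and using Lemma 1(a) at both ends gives

$$-\eta\sum_{t}\sum_{j\in S^*}\ell_j(t)\le s\ln(K/s)-\eta\,\mathbb E\sum_t\sum_{j\in S(t)}\ell_j(t)+\eta^2KT .$$

Since $|S(t)|=|S^*|$, this says $R(T)\le s\ln(K/s)/\eta+\eta KT=2\sqrt{sKT\ln(K/s)}$.

It remains to compare with the sum in (1). For $1\le m\le K$, both $m/K$ and $\ln m/\ln K$ are at least $(m-1)/(K-1)$, the latter by concavity. As $K-1\ge s$,

$$\sum_{i=1}^s\sqrt{\frac{(K-i+1)\ln(K-i+1)}{K\ln K}}\ge\sum_{i=1}^s\Big(1-\frac{i-1}{s}\Big)=\frac{s+1}2\ge\sqrt s .$$

This gives the second inequality of the theorem. ∎

### Proof of Theorem 2

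Let $y(t)$ be the scores at the start of slot $t$. They are determined by the earlier probes, so they are independent of $Z$. The expected total throughput of the leaders is therefore

$$G=\mathbb E\sum_{t=1}^T\sum_{j=1}^Kp_j(y(t))\,x_j(t).$$

In slot $t$, channel $j$ is probed with probability $\delta/K$, independently of the past. Such a probe raises $y_j$ by $\ln(1+\eta x_j(t))\ge\eta x_j(t)-\eta^2/2$. By Lemma 1(b), it raises $\Phi$ by at most $\eta x_j(t)p_j(y(t))$. Summing over $t$ and using Lemma 1(a),

$$\frac{\delta\eta}K\Big(G_{\max}-\frac{\eta sT}2\Big)\le\mathbb E\sum_{j\in S^*}y_j(T+1)\le\mathbb E\,\Phi(y(T+1))\le s\ln\frac Ks+\frac{\delta\eta}K\,G .$$

So $G_{\max}-G$ is at most the first two terms of (3).

Relative to the leaders' throughput, a probe loses at most one unit and causes at most two switches, one out and one back. There are no other switches. The expected number of probes is $\delta T$, which gives the last term. ∎

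### Proof of Corollary 1

The condition on $T$ gives $\delta\le1$. Since $K\ln K=\epsilon^3T$, the three terms of (3) are at most $s\epsilon T$, $s\epsilon T$, and $\frac32\epsilon T$. Finally, $\epsilon T=(K\ln K)^{1/3}T^{2/3}$. ∎

This completes the proofs of (1) and (2). The rest of the Appendix concerns only the algorithms of [1].

### Proof of Proposition 1

*The algorithms.* The listings in [1] contain index misprints. For example, the probabilities as printed need not sum to one. We follow the definitions used in the analysis, namely [1, (9), (12), (22)].

Radio $i\in\{1,2\}$ keeps a cumulative estimate $H_{ij}$ for each channel $j$. At a *draw*, radio 1 and then radio 2 choose a free channel with probabilities $p_{ij}$. These mix the law proportional to $e^{\eta_iH_{ij}}$ with the uniform law, which has weight $\gamma_i=o(1)$. The variables

$$U_{1j}=\frac{\mathbb 1_{\{S_1=j\}}}{p_{1j}},\qquad U_{2j}=\frac{\mathbb 1_{\{S_2=j\}}}{p_{2j}(1-p_{1j})}$$

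have mean one given the past. An *epoch* runs from a draw until just before the next draw. Each of its slots $t$ adds $\kappa(t)x_j(t)U_{ij}$ to $H_{ij}$.

- In Algorithm 1, every slot is a draw, $\kappa\equiv1$, and $\eta_1=\Theta(T^{-1/2})$.
- In Algorithm 2, slot $t$ is independently a draw with probability $\delta(t)=\min\{1-\epsilon,(3\ln3/t)^{1/3}\}$, where $\epsilon=(3\ln3/T)^{1/3}$. Here $\kappa(t)$ is $1/(2\delta(t))$ at a draw and $1/(2-2\delta(t))$ otherwise, and $\eta_1=\Theta(T^{-2/3})$.

In both cases the prescribed learning rates satisfy

$$\rho:=\eta_2/\eta_1=\sqrt{\ln8/\ln9}<1 .$$

*The sequence.* Fix a large constant $\lambda$, on which implied constants may depend, and let $n=\lfloor\lambda/\eta_1\rfloor$. In one *cycle*, channels 1, 2, and 3 take turns being the only idle channel, for $n$ slots each. The idle channel has throughput 1, and the others have throughput 0. Run $M=\lfloor T^{0.9}/(3n)\rfloor$ cycles, and set all throughputs to zero after slot $N=3nM$. Put

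$$X_j(t)=\sum_{\tau\le t}x_j(\tau),\qquad \tilde X_j(t)=\sum_{\tau\le t}\kappa(\tau)x_j(\tau).$$

*Step 1: The estimates track the true totals.* Let $h=1$ for Algorithm 1 and $h=T^{0.35}$ for Algorithm 2. In both cases $\eta_1h\to0$ and $\eta_1^2hN\to0$. With probability $1-o(1)$, the draw times up to slot $N$ have the following properties:

1. Slot 1 is a draw, and every epoch has at most $h$ slots.
2. The sum of $\kappa$ over each epoch is $O(h)$.
3. $\max_{j,\,t\le N}|\tilde X_j(t)-X_j(t)|=o(1/\eta_1)$.

These are immediate for Algorithm 1. For Algorithm 2, we have $\delta(1)=1-\epsilon$ and $\epsilon\le\delta(t)\le1-\epsilon$. So property 1 fails with probability at most $\epsilon+T(1-\epsilon)^{h-1}=o(1)$. Property 2 follows because $\kappa\le1/(2\epsilon)$ always, and $\kappa(t)\le1$ at non-draw slots $t\ge27$. The $\kappa(t)$ are independent, with mean one and variance $O(T^{1/3})$. Kolmogorov's inequality therefore bounds the maximum in property 3 by $T^{0.65}$ with probability $1-o(1)$.

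Condition on such draw times. At the ends of epochs, each $H_{ij}-\tilde X_j$ is a martingale, whose increment over an epoch $I$ is $(U_{ij}-1)\sum_{t\in I}\kappa(t)x_j(t)$. Stop all six martingales when one exceeds $1/\eta_1$ in absolute value.

The totals $X_j$ differ from one another by at most $n$. Before stopping, the exponents used by each radio thus differ by $O(1)$, so $U_{ij}=O(1)$. Each stopped martingale then has variance $O(h\tilde X_j(N))=O(hN)=o(\eta_1^{-2})$. By Doob's inequality, with probability $1-o(1)$ all six remain $o(1/\eta_1)$, and no stop occurs.

Since $\eta_1h\to0$, the following holds outside an event of probability $o(1)$: in every slot $t\le N$, the slate in use was drawn with exponents $\eta_iX_j(t)+o(1)$.

*Step 2: Each cycle adds regret.* Let $f(u)=1/(1+e^{\rho u})$. Up to a common shift and an $o(1)$ error, the vector $\eta_1X(t)$ traverses the segments

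$$(u,0,0),\qquad(\lambda,u,0),\qquad(\lambda,\lambda,\lambda-u),\qquad 0\le u\le\lambda,$$

in steps of size $\eta_1$, with $u$ decreasing on the third. By Step 1, the probability that both radios miss the idle channel is, uniformly up to $o(1)$,

$$q_1=\frac{2f(u)}{e^u+2},\qquad q_2=\frac{e^\lambda f(u)+f(u-\lambda)}{e^\lambda+e^u+1},\qquad q_3=\frac{2e^u(1-f(u))}{2e^u+1}$$

on the respective segments. Every fixed slate misses the idle channel in exactly $n$ slots per cycle. Passing from Riemann sums to integrals gives

$$R(T)=\frac M{\eta_1}\big(C_\lambda+o(1)\big),\qquad C_\lambda=\int_0^\lambda(q_1+q_2+q_3-1)\,du .$$

As $\lambda\to\infty$, dominated convergence gives $\int_0^\lambda q_2\,du\to\int_0^\infty f\,du$, because the term $f(u-\lambda)$ contributes at most $\lambda e^{-\lambda}$. Also $q_3-1=-f-(1-f)/(2e^u+1)$. Hence

$$\lim_{\lambda\to\infty}C_\lambda=\int_0^\infty\Big(\frac{2f(u)}{e^u+2}-\frac{1-f(u)}{2e^u+1}\Big)du .$$

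If $\rho$ were 1, the substitution $v=e^u$ would turn this into

$$\int_1^\infty\frac{2\,dv}{v(v+1)(v+2)}-\int_1^\infty\frac{dv}{(v+1)(2v+1)}=\ln\frac43-\ln\frac43=0 .$$

Because $\rho<1$, the value $f(u)$ is strictly larger for every $u>0$, and so is the integrand. The limit is therefore positive. Fix $\lambda$ with $C_\lambda>0$. Since $M/\eta_1\sim T^{0.9}/(3\lambda)$, the proposition follows.

The listings could also be read as letting both radios use the pooled estimate $H_{1j}+H_{2j}$. That estimate tracks $2X_j$, and the same proof applies with $n=\lfloor\lambda/(2\eta_1)\rfloor$. ∎

## References

[1] A. Alipour-Fanid, M. Dabaghchian, R. Arora, and K. Zeng, "Multiuser scheduling in centralized cognitive radio networks: A multi-armed bandit approach," *IEEE Trans. Cogn. Commun. Netw.*, 2022, doi: 10.1109/TCCN.2022.3149113.

[2] S. Kale, L. Reyzin, and R. E. Schapire, "Non-stochastic bandit slate problems," in *Proc. NIPS*, 2010.

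[3] T. Uchiya, A. Nakamura, and M. Kudo, "Algorithms for adversarial bandit problems with multiple plays," in *Proc. ALT*, 2010.

[4] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, 2014.

[5] A. György, T. Linder, G. Lugosi, and G. Ottucsák, "The on-line shortest path problem under partial monitoring," *J. Mach. Learn. Res.*, vol. 8, 2007.

[6] P. Alatur, K. Y. Levy, and A. Krause, "Multi-player bandits: The adversarial case," *J. Mach. Learn. Res.*, vol. 21, 2020.

[7] G. Neu and G. Bartók, "Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits," *J. Mach. Learn. Res.*, vol. 17, 2016.

[8] B. Chen, J. Lee, C. Kim, and J. Honda, "A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem," 2026, *arXiv:2603.11764*.

[9] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

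[10] Y. Dong and V. Y. F. Tan, "Adversarial combinatorial bandits with switching costs," *IEEE Trans. Inf. Theory*, 2024, *arXiv:2404.01883*.

[11] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

[12] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," 2026, *arXiv:2611.29438*.

[13] J. Hannan, "Approximation to Bayes risk in repeated play," in *Contributions to the Theory of Games*, vol. 3, 1957.

[14] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[15] S. Mukhopadhyay and A. Sinha, "Online caching with optimal switching regret," in *Proc. IEEE ISIT*, 2021.

[16] J. Abernethy, C. Lee, and A. Tewari, "Fighting bandits with a new kind of smoothness," in *Proc. NIPS*, 2015.

[17] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.

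[18] H. B. McMahan and A. Blum, "Online geometric optimization in the bandit setting against an adaptive adversary," in *Proc. COLT*, 2004.

[19] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[20] A. Soleymani, G. Farina, and P. Jaillet, "Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader," 2026, *arXiv:2609.09466*.
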